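# TREE ROUTINGS BEYOND SYMMETRIC AND MONOTONE CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A root sends $D$ units of flow to the terminals of an undirected network along simple paths, and each edge charges a concave function of its flow. Some optimal routing is known to be a tree when the costs are non-decreasing, and also when they are symmetric. The latter result was derived by Fiorini, Oriolo, Sanità and Theis from the VPN theorem of Goyal, Olver and Shepherd. We ask which other costs can be allowed.

We prove that some optimal routing is a tree whenever there is a $\delta>0$ such that the cost function $g$ of every edge satisfies
$$g(D-k)-g(k)\le \delta\,\bigl(g(k)-g(k-1)\bigr)\qquad(k=1,\dots,D).$$
These inequalities define a full-dimensional cone for each $\delta$, and both known results are special cases. For $\delta<D-2$ the condition is exact: a family of cost functions containing the pyramid $\min\{x,D+\delta-x\}$ can be mixed freely on the edges, with trees remaining optimal, if and only if it lies in the cone. We also find a sharp threshold for two-slope costs. Finally, for any one non-negative concave function with $g(0)=0<g(D)$, used on all edges, we determine the worst-case loss of tree routings up to an absolute constant.

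## 1. INTRODUCTION

In the Concave Routing (CR) problem, a root has to be joined to a set of terminals by simple paths, one for each unit of demand. An edge used by $x$ paths costs an amount proportional to $g(x)$, where $g$ is concave. The function may decrease, so a path can profit from a detour, and an optimal routing need not be a tree.

The best known instance of such a function is the pyramid $x\mapsto\min\{x,B-x\}$, where $B$ is the total demand, including that of the root. Goyal, Olver and Shepherd [4] proved that trees are optimal for it, which settled the tree routing conjecture for symmetric Virtual Private Network (VPN) design. Fiorini, Oriolo, Sanità and Theis [3] extended this to all concave functions symmetric about $B/2$. They also noted that trees are optimal for non-decreasing functions, and exhibited an asymmetric perturbation of the pyramid for which they are not.

This suggests that, without monotonicity, exact symmetry is what makes trees optimal. In this paper we ask for the largest class of edge costs to which the theorem on the pyramid extends. When the root has demand less than $B/2-1$, we show that a largest class exists and describe it by $D$ linear inequalities, where $D$ is the demand outside the root. Almost none of its members are symmetric.

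**1.1. Detailed description of the problem.** Fix an integer $D\ge1$. A *cost function* is a map $g:\{0,\dots,D\}\to\mathbb R_+$ with $g(0)=0$ whose increments
$$\nabla g(k):=g(k)-g(k-1)$$
are non-increasing. Concave functions on an interval are identified with their restrictions to $\{0,\dots,D\}$.

*CR.* An instance consists of a connected graph $G=(V,E)$, a root $r$, demands $b\in\mathbb Z_+^V$ with $\sum_{v\ne r}b_v=D$, and, for each edge $e$, a number $c_e\ge0$ and a cost function $g_e$. We put $B:=D+b_r$. A *routing* is a list of $D$ simple paths starting at $r$, of which $b_v$ end at $v$ for each $v\neq r$. If $\phi_e$ of these paths use $e$, the routing costs $\sum_e c_e\,g_e(\phi_e)$. By concavity, fractional routings would be no cheaper [3, Lemma 1].

*Tree property.* A *tree routing* is a routing for which the support of $\phi$ is acyclic. A family $\mathcal G$ of cost functions has the *tree property* if every instance with all $g_e\in\mathcal G$ has an optimal routing that is a tree routing. A single function $g$ has the tree property if $\{g\}$ does.

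*The cones $K_\delta$.* For real $\delta>0$, let $K_\delta$ be the set of cost functions satisfying
$$g(D-k)-g(k)\le\delta\,\nabla g(k)\qquad\text{for }k=1,\dots,D. \tag{1}$$
Let $p_\delta(x):=\min\{x,D+\delta-x\}$. The pyramid of the VPN theorem is $p_\delta$ with $\delta=b_r$.

**1.2. Previous work.** Hurkens, Keijsper and Stougie [6] proved the VPN conjecture on rings. Grandoni, Kaibel, Oriolo and Skutella [5] introduced pyramidal routing, reduced the conjecture to it, and obtained a short proof for rings. Outerplanar graphs were treated in [2] and all graphs in [4]. The extension to symmetric functions [3, Theorem 12] is stated for one function. Its proof works edge by edge, and so gives the tree property for the whole family of functions symmetric about $B/2$. We know of no earlier sufficient condition beyond symmetry and monotonicity.

We borrow three ideas. Relaxing paths to $T$-joins comes from [4]. Reflecting the flow values along part of a cycle comes from [2, Lemma 9]. The cycle in our Lemma 3 plays the role of an innermost blossom in the sense of Edmonds [1], and the lemma is close to Sebő's theory of undirected distances [7]. As far as we recall, Sebő has also simplified the $T$-join argument of [4]. We claim little novelty for Lemma 3 itself, and give a direct proof.

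**1.3. Our contribution / Paper outline.** In Section 2 we prove our main result: every cone $K_\delta$ has the tree property. The proof does not use the VPN theorem, and recovers its pyramidal form as a special case.

In Section 3 we prove the converse. For $\delta<D-2$, a family containing $p_\delta$ has the tree property if and only if it is contained in $K_\delta$. For $D\ge3$, the remaining pyramids and all non-decreasing functions lie in $K_{D-2}$, and no function can be added to this cone either.

Section 4 concerns a single function used on all edges. A function that rises with slope $1$ up to $aD$ and then falls with slope $-\theta$, remaining positive, has the tree property whenever $a\ge2/3$ and $\theta\le1$. Neither constant can be improved. For an arbitrary cost function with $g(D)>0$, we determine the worst ratio between the best tree and the optimum within an absolute constant. We do not characterize all single functions with the tree property.

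## 2. TREE ROUTINGS

**2.1. Preliminaries.** Throughout this section, $C:=D+\delta$ and $q(x):=x(C-x)$. The following two elementary lemmas are proved in the appendix.

**Lemma 1.** *(i) The cone $K_\delta$ has dimension $D$. It contains every concave $h:[0,C]\to\mathbb R_+$ with $h(0)=0$ and $h(x)=h(C-x)$.*

*(ii) If $D\ge3$, then $K_{D-2}$ contains every non-decreasing cost function, and $K_\delta\subseteq K_{D-2}$ for all $\delta\ge D-2$.*

A concave function lies below its tangents. A function in $K_\delta$ also lies below their mirror images about $C/2$, on part of its domain. This is all the symmetry we need.

**Lemma 2.** *Let $g\in K_\delta$, $1\le k\le D$ and $0\le j\le D$. Then*

*(a) $g(j)-g(k)\le(j-k)\nabla g(k)$;*

*(b) $g(j)-g(k)\le(C-j-k)\nabla g(k)$ if $j+k\le D$.*

**2.2. From graphs to rings.** We regard paths and cycles as edge sets, and write $\triangle$ for symmetric difference. A *$v$-join* is an edge set whose set of odd-degree vertices is $\{r\}\triangle\{v\}$. An acyclic $v$-join is a simple $r$–$v$ path.

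The next lemma finds a cycle on which shortest paths behave like a routing in a ring. Negative edge weights are allowed.

**Lemma 3.** *Let $G$ be connected and not a tree. Let $w\in\mathbb R^E$ give every cycle positive weight, and give distinct edge sets distinct weights. Let $P_v$ be the $v$-join of minimum weight. Then there are a cycle $Z$ and a vertex $\rho$ of $Z$ such that every nonempty set $P_v\cap Z$ is an arc of $Z$ starting at $\rho$. Moreover, two of these arcs with the same ends coincide.*

*Proof.* Note that $P_r=\emptyset$. Put $Q_{uv}:=P_u\triangle P_v$, so that $Q_{uv}\triangle Q_{vx}=Q_{ux}$. If $Q_{uv}$ contained a cycle $Y$, the joins $P_u\triangle Y$ and $P_v\triangle Y$ would have the same total weight as $P_u$ and $P_v$, contradicting uniqueness. Thus $Q_{uv}$ is a simple $u$–$v$ path.

Call an edge $e=xy$ *bent* if $Q_{xy}\ne\{e\}$. In that case $e\notin Q_{xy}$, and $Z_e:=Q_{xy}\cup\{e\}$ is a cycle. The symmetric difference of the paths $Q_{xy}$ over the edges $xy$ of any cycle is empty, so every cycle has a bent edge. For a bent edge $e=xy$ define
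$$\lambda(e):=w(P_x)+w(P_y)+|w_e|.$$
The edge $e$ lies in both or neither of $P_x$ and $P_y$, so toggling it changes their weights by the same amount $\pm w_e$. Toggling turns them into a $y$-join and an $x$-join, so by minimality this amount is $|w_e|$. Since $P_y\triangle\{e\}=P_x\triangle Z_e$, we obtain
$$\lambda(e)=w(P_x)+w(P_x\triangle Z_e). \tag{2}$$

Choose a bent edge $e=xy$ minimizing $\lambda$, and let $Z:=Z_e$. We claim that
$$Q_{uv}\subseteq Z\quad\text{for all vertices }u,v\text{ of }Z. \tag{3}$$
It suffices to prove this when $f=uv$ is a bent edge of $Z$. The path $Z\setminus\{f\}$ splits at $x$ into an $x$–$u$ path $A$ and an $x$–$v$ path $A'$. One of the two $x$-joins $P_x$ and $P_x\triangle Z$, call it $J$, satisfies $w(J\triangle\{f\})=w(J)+|w_f|$. As $A$, $A'$ and $\{f\}$ partition $Z$, equation (2) gives
$$w(J\triangle A)+w(J\triangle A')+|w_f|=w(J)+w(J\triangle Z)=\lambda(e)\le\lambda(f).$$
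Here $J\triangle A$ is a $u$-join and $J\triangle A'$ is a $v$-join. By the definition of $\lambda(f)$, they must be $P_u$ and $P_v$. Hence $Q_{uv}=A\cup A'$, which proves (3).

Now let $v$ be any vertex and $u$ a vertex of $Z$. Follow $Q_{vu}$ from $v$ to its first vertex $v'$ on $Z$. By (3), $Q_{vv'}$ and $Q_{vu}$ agree outside $Z$. So the simple path $Q_{vv'}$ contains this initial segment, and therefore equals it. In particular, $Q_{vv'}\cap Z=\emptyset$. It follows that
$$P_v=Q_{rr'}\triangle Q_{r'v'}\triangle Q_{v'v}$$
meets $Z$ exactly in $Q_{r'v'}$. Take $\rho:=r'$. $\square$

**2.3. Tree property.**

**Theorem 4.** *For every $\delta>0$, the family $K_\delta$ has the tree property.*

*Proof.* Since $K_\delta$ is a cone, we may absorb $c_e$ into $g_e$. Let $v_1,\dots,v_D$ be the destinations of the units of demand. We relax the problem by letting unit $i$ use any $v_i$-join $J_i$, with $\phi_e$ counting the joins that contain $e$.

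For $\eta>0$ put $\tilde g_e:=g_e+\eta q$. We show that every relaxed solution that is optimal for $\tilde g$ has acyclic support, and so is a tree routing. As there are finitely many solutions, letting $\eta\to0$ then proves the theorem.

Take such an optimal solution, and delete the unused edges and the isolated vertices. Put $w_e:=\nabla g_e(\phi_e)+\eta q'(\phi_e)$. We have
$$q(j)=q(k)+(j-k)q'(k)-(j-k)^2\quad\text{and}\quad q(j)=q(C-j).$$
Together with Lemma 2, this gives, for $k=\phi_e$ and $j\in\{0,\dots,D\}$,
$$\tilde g_e(j)-\tilde g_e(k)<(j-k)\,w_e\qquad\text{if }j\ne k, \tag{4}$$
$$\tilde g_e(j)-\tilde g_e(k)<(C-j-k)\,w_e\qquad\text{if }j+k\le D. \tag{5}$$
These inequalities are strict, so we may perturb $w$ until distinct edge sets have distinct weights.

To *switch* unit $i$ on a cycle $Z$ means to replace $J_i$ by $J_i\triangle Z$. Switching all $D$ units replaces $\phi_e$ by $D-\phi_e$ on $Z$. By (5), the cost changes by less than $\delta w(Z)$. Hence every cycle has positive weight.

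By (4), replacing $J_i$ by another $v_i$-join $J$ changes the cost by less than $w(J)-w(J_i)$. Hence $J_i$ is the minimum-weight $v_i$-join. In particular it is a path, and the graph is connected.

Suppose that the graph is not a tree, and take $Z$ and $\rho$ from Lemma 3. Orient $Z$. Number the units that use an edge of $Z$ as $1,\dots,m$, in the order in which the ends of their arcs appear after $\rho$, breaking ties arbitrarily. Call such a unit *forward* or *backward* according to the direction in which its arc leaves $\rho$.

An edge of $Z$ has *position* $j$ if exactly $j$ of these $m$ ends come before it. Its flow is then
$$x_j:=|\{i>j: i\text{ forward}\}|+|\{i\le j: i\text{ backward}\}|.$$
Thus $x_0+x_m=m\le D$, and $x_j-x_{j-1}$ is $-1$ if unit $j$ is forward and $+1$ otherwise. Every local extremum of the sequence $x_0,\dots,x_m$, endpoints included, occurs at the position of some edge. Indeed, no arc ends at $\rho$, and units of opposite directions have different ends.

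If the sequence had only one local minimum, all forward units would precede all backward units. The minimum would then be $0$, although every edge is used. So there are at least two local minima. Let $s$ be the index of a global minimum. After reversing the orientation if necessary, the last local minimum has an index $t>s$. Then $x_j\ge x_t$ for $j\ge t$, and
$$x_s+x_t\le x_0+x_m\le D. \tag{6}$$

Let $L$ be the set of edges of $Z$ with position less than $t$, and let $R:=Z\setminus L$. Unit $t$ is forward, so its arc is $L$. Switching it increases the weight of its join, whence
$$w(L)<w(R). \tag{7}$$

*Case 1: $2x_t\ge C$.* Switch all $D$ units on $Z$. By (5), the cost of each $e\in Z$ changes by less than $\delta w_e$. For $e\in R$ the change is also at most $-\delta w_e$. This is immediate if $w_e<0$. If $w_e\ge0$, it follows from (4), because $D-2\phi_e\le D-2x_t\le-\delta$. The total change is therefore at most $\delta\,(w(L)-w(R))<0$, a contradiction.

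*Case 2: $2x_t<C$.* Switch only the units $s+1,\dots,t$, and let $\tau:=x_t-x_s\ge0$. The flow rises by $\tau$ at positions $j\le s$ and falls by $\tau$ at positions $j\ge t$. By (4), the costs of these edges change by at most $\tau w_e$ and $-\tau w_e$, respectively.

On an edge $e$ with position strictly between $s$ and $t$, the flow $k\ge x_s$ becomes $k':=x_s+x_t-k$. If $w_e\ge0$, then by (4) its cost changes by at most
$$(k'-k)w_e\le\tau w_e.$$
If $w_e<0$, then (6) allows us to apply (5). Since $C>2x_t$, the change is less than
$$(C-x_s-x_t)\,w_e\le\tau w_e.$$
Some edge sits at a local maximum between $s$ and $t$. For this edge $k>x_s$, and $k>x_t$ if we choose the highest such maximum. Thus $k'\ne k$, and the bound for this edge is strict. The total change is therefore less than $\tau\,(w(L)-w(R))\le0$, again a contradiction. $\square$

## 3. MAXIMAL FAMILIES

In this section $D\ge3$. The converse to Theorem 4 comes from a single routing on a ring.

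**3.1. A test on rings.**

**Lemma 5.** *If a finite family $\mathcal G$ has the tree property, even only on rings, then there is a random variable $Y$ with values in $\{0,\dots,D\}$ such that all $g\in\mathcal G$ satisfy*
$$\mathbb E\,g(|k-1-Y|)\le g(k)\qquad\text{for }k=1,\dots,D. \tag{8}$$

*Proof.* Take a ring through $r,v_1,\dots,v_D$ in this order, with unit demand at each $v_i$. These vertices cut the ring into segments numbered $0,\dots,D$. Segment $D$, from $v_D$ to $r$, has cost zero. For $k=1,\dots,D$, segment $k-1$ is a path with one edge for each $g\in\mathcal G$. This edge has function $g$ and coefficient $c_{k,g}\ge0$.

Route $v_D$ through $v_1,\dots,v_{D-1}$, and route all other terminals in the opposite direction. Segment $k-1$ then carries $k$ units. A tree routing omits some segment $y$, and puts $|k-1-y|$ units on segment $k-1$. Hence, for every $c\ge0$,
$$\min_y\sum_{k,g}c_{k,g}\bigl(g(|k-1-y|)-g(k)\bigr)\le0 .$$
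The minimax theorem now gives $Y$. $\square$

**Lemma 6.** *Suppose that $Y$ takes its values in $\{0,D-1,D\}$, and that $\alpha:=\Pr[Y=D-1]$ and $\beta:=\Pr[Y=D]$ satisfy $\alpha(\delta+1)+\beta\delta=1$. Then every cost function satisfying (8) belongs to $K_\delta$.*

*Proof.* Put $k^*:=D+1-k$, and define
$$S_k:=\delta\nabla g(k)+g(k)-g(D-k),\qquad T_k:=\nabla g(k)+\nabla g(k^*).$$
We must show that $S_k\ge0$. Inequality (8) reads
$$\alpha\bigl(g(D-k)-g(k-1)\bigr)+\beta\bigl(g(k^*)-g(k-1)\bigr)\le\nabla g(k).$$
The two differences on the left equal $(\delta+1)\nabla g(k)-S_k$ and $\delta\nabla g(k)-S_k+T_k$. So (8) is equivalent to
$$(\alpha+\beta)S_k\ge\beta\,T_k. \tag{9}$$
As $\alpha+\beta>0$, it suffices to show that $T_k\ge0$.

We have $S_k+S_{k^*}=(\delta+1)T_k$ and $(\alpha+\beta)(\delta+1)=1+\beta$. Adding (9) for $k$ and $k^*$ thus gives $(1-\beta)T_k\ge0$, which settles the case $\beta<1$.

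If $\beta=1$, then (8) says that $g(k^*)\le g(k)$ for all $k$, so equality holds. Then $T_k=\nabla g(k)-\nabla g(k+1)\ge0$ for $k<D$, and $T_D=T_1$. $\square$

**3.2. The largest family containing the pyramid.**

**Theorem 7.** *(i) Let $0<\delta<D-2$. A family of cost functions containing $p_\delta$ has the tree property if and only if it is contained in $K_\delta$. For every $g\notin K_\delta$, the pair $\{p_\delta,g\}$ already fails on a ring.*

*(ii) The cone $K_{D-2}$ is an inclusion-wise maximal family with the tree property.*

*Proof.* Sufficiency is Theorem 4.

(i) Write $p=p_\delta$, suppose that $\{p,g\}$ has the tree property on rings, and take $Y$ from Lemma 5. Applied to $p$ with $k=1$ and $k=D$, inequality (8) gives
$$\mathbb E\,p(Y)\le1,\qquad \mathbb E\,p(|D-1-Y|)\le\delta. \tag{10}$$
The sum $p(y)+p(|D-1-y|)$ equals $\delta+1$ for $y\in\{0,D-1,D\}$. For $0<y<D-1$ it equals
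$$\min\{D-1,\ \ \delta+1+2y,\ \ \delta+1+2(D-1-y)\},$$
which exceeds $\delta+1$. Hence $Y\in\{0,D-1,D\}$, and both inequalities in (10) are tight. The first then reads $\alpha(\delta+1)+\beta\delta=1$, so $g\in K_\delta$ by Lemma 6.

(ii) Let $\ell(k):=k$. Define $u$ by $u(0):=0$, $u(k):=1$ for $1\le k<D$, and $u(D):=1-\frac1{D-1}$. Both functions satisfy (1) with $\delta=D-2$. Suppose that $\{\ell,u,g\}$ has the tree property, and take $Y$ from Lemma 5. Applying (8) to $\ell$ with $k=1$ and to $u$ with $k=D$, we get
$$\mathbb EY\le1,\qquad \Pr[Y=D-1]\ge\frac1{D-1}.$$
So $Y$ equals $D-1$ with probability $1/(D-1)$, and is zero otherwise. Lemma 6 gives $g\in K_{D-2}$. $\square$

## 4. A SINGLE COST FUNCTION

We now return to the setting of [3], in which all edges share one function.

**4.1. Skew pyramids.** For rational $a\in[1/2,1)$ and real $0<\theta<a/(1-a)$, let
$$g_{a,\theta}(x):=\min\{x,\ aD-\theta(x-aD)\}.$$
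The upper bound on $\theta$ says that $g_{a,\theta}(D)>0$. Call $(a,\theta)$ *good* if $g_{a,\theta}$ has the tree property for every $D$.

**Theorem 8.** *(i) The pair $(a,\theta)$ is good if $\theta=1$, or if $\theta<1$ and $a/(1-a)\ge1+\theta$.*

*(ii) It is not good if $\theta>1$, or if $\theta<1$ and $a/(1-a)<(1+\theta)^2/2$.*

*In particular, for $a\ge2/3$ the pair is good if and only if $\theta\le1$. For $a<2/3$, no $\theta<1$ sufficiently close to $1$ gives a good pair.*

*Proof.* (i) Write $g=g_{a,\theta}$ and $A=aD$. We verify (1) for $\delta:=g(D)=A-\theta(D-A)$.

If $k\le A$, then $\nabla g(k)=1$ and $g(D-k)-g(k)\le\delta+\theta k-k\le\delta$.

If $k>A$, then $\nabla g(k)\ge-\theta$ and
$$g(D-k)-g(k)\le D-k-A+\theta(k-A)\le D-2A\le-\theta\delta.$$
The last step holds because $2A-D-\theta\delta=D(1-\theta)\bigl(a-(1+\theta)(1-a)\bigr)\ge0$. Now apply Theorem 4.

(ii) A ring on four vertices suffices; see Example 10 in the appendix. $\square$

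For $\theta<1$, the function $g_{a,\theta}$ is a convex combination of $x$ and the pyramid with $B=2aD$, and $a\ge2/3$ means $b_r\ge B/4$. So one may add any non-negative linear charge to the pyramid, and keep the tree property, provided that the root holds at least a quarter of the total demand. No smaller fraction suffices.

**4.2. Arbitrary concave functions.** Let $\Gamma(g)$ be the supremum of $\mathrm{OPT}_{\rm tree}/\mathrm{OPT}$ over the instances with function $g$ on all edges and positive optimum. Here $\mathrm{OPT}_{\rm tree}$ is the least cost of a tree routing. For $g(D)>0$ put
$$\sigma_k:=\frac{g(D-k)}{g(k)+g(D)},\qquad \sigma(g):=\max_{0\le k\le D}\sigma_k .$$
Note that $\sigma(g)\ge\sigma_0=1$. The assumption $g(D)>0$ holds for every non-zero function considered in [3], where $g$ is concave and non-negative on $[0,B]$ with $B>D$.

**Theorem 9.** *Every cost function with $g(D)>0$ satisfies $\sigma(g)/12\le\Gamma(g)\le6\,\sigma(g)$.*

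The proof is in the appendix. For instance, if $g(k)=D+1-k$ for $k\ge1$, then $\sigma(g)\ge D/3$. Thus trees can lose a factor linear in the demand.

**4.3. A remark on what remains open.** We do not know whether every function that has the tree property on rings has it on all graphs. Theorems 4 and 7 show that this is true for families containing a pyramid $p_\delta$ with $\delta<D-2$. A first test case is the range left open by Theorem 8, namely $\theta<1$ and $(1+\theta)^2/2\le a/(1-a)<1+\theta$.

## APPENDIX

**Proofs for Section 2.1.**

*Proof of Lemma 1.* (i) By symmetry and concavity,
$$h(D-k)-h(k)=h(k+\delta)-h(k)\le\delta\nabla h(k).$$
The function $q$ satisfies these inequalities strictly. It is also strictly concave, and positive on $\{1,\dots,D\}$. So it is an interior point of $K_\delta\subseteq\mathbb R^D$.

(ii) If $\nabla g(k)\ge0$, concavity gives
$$g(D-k)-g(k)\le(D-2k)\nabla g(k)\le(D-2)\nabla g(k).$$
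If $\nabla g(k)<0$ and $g\in K_\delta$ with $\delta\ge D-2$, then $g(D-k)-g(k)\le\delta\nabla g(k)\le(D-2)\nabla g(k)$. $\square$

*Proof of Lemma 2.* Part (a) is concavity. For $j=D-k$, part (b) is (1). So let $j<D-k$, which implies $k<D$. Adding (1) for $k$ and for $D-k$ gives $\nabla g(k)+\nabla g(D-k)\ge0$. By concavity, $\nabla g(i)\ge-\nabla g(k)$ for all $1\le i\le D-k$. Hence
$$g(j)-g(D-k)\le(D-k-j)\nabla g(k),$$
and adding (1) gives (b). $\square$

**Example for Section 4.1.**

*Example 10.* Put $l:=1-a$ and $d:=a-\theta l>0$. Let $D$ be large, with $aD$ an integer. Consider the ring $r,v_1,v_2,v_3$, where $v_1,v_2,v_3$ have demands $aD$, $lD-1$ and $1$. The edges $rv_1,v_1v_2,v_2v_3,v_3r$ have coefficients $c_1,c_2,c_3,0$, and all have the function $g_{a,\theta}$.

Route $v_3$ through $v_1$ and $v_2$, and route the other two terminals in the opposite direction. This costs
$$c_1+c_2(aD-\theta)+c_3\,dD.$$
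The tree routings omitting the four edges in turn cost
$$c_2aD+c_3(dD+\theta),\qquad c_1aD+c_3(lD-1),$$
$$c_1(dD+\theta)+c_2(lD-1),\qquad c_1dD+c_2lD+c_3 .$$
For large $D$, all four are strictly more expensive, provided that
$$c_1<\theta(c_2+c_3)\quad\text{and}\quad\min\{c_1a+c_3l,\ c_1d+c_2l\}>c_2a+c_3d. \tag{11}$$

If $\theta>1$, take $c_2=0$, $c_3=1$ and $1<c_1<\theta$.

If $\theta<1$, take $c_2=(1+\theta)d$ and $c_3=(1-\theta)a$, and put $c^*:=2a-(1+\theta)l>0$. At $c_1=c^*$, all three expressions in the second condition of (11) equal $2ad$. That condition therefore holds for every $c_1>c^*$. Moreover,
$$\theta(c_2+c_3)-c^*=(1-\theta)\bigl((1+\theta)^2l-2a\bigr),$$
which is positive under the hypothesis of Theorem 8(ii). So any $c_1$ slightly larger than $c^*$ satisfies (11).

**Proof for Section 4.2.**

*Proof of Theorem 9.* Write $\sigma=\sigma(g)$ and $\gamma=g(D)$, and extend $g$ to $[0,D]$ by linear interpolation.

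For the upper bound we approximate $g$ by a symmetric function. Let
$$h(x):=\min\{g(x),\ g(D-x)+\gamma\}.$$
Then $h$ is concave, $h\le g\le\sigma h$, $h(D)=\gamma$, and $|h(x)-h(D-x)|\le\gamma$. For $x\ge0$ let $f(x)$ be the maximum of $h$ on $[0,\min\{x,D\}]$. This function is concave, non-decreasing and subadditive. Choose $\delta>0$ with $f(\delta)=\gamma$, and put
$$\hat g(x):=\min\{f(x),\ f(D+\delta-x)\}.$$
By Lemma 1(i), $\hat g\in K_\delta$.

We have $h(x)\le f(x)$ and $h(x)\le h(D-x)+\gamma\le2f(D+\delta-x)$. Thus $h\le2\hat g$.

We claim that also $\hat g(x)\le3h(x)$. This is clear if $f(x)=h(x)$. Otherwise $h$ is non-increasing on $[x,D]$. Then $\gamma\le h(x)$, and $h(y)\le h(D-y)+\gamma\le2h(x)$ for all $y\le D-x$. Hence $\hat g(x)\le f(D-x)+f(\delta)\le3h(x)$.

Altogether, $\hat g/3\le g\le2\sigma\hat g$. By Theorem 4 some tree routing is optimal for $\hat g$, and under $g$ it costs at most $6\sigma\,\mathrm{OPT}$.

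For the lower bound, fix $2\le k\le D-1$. Take vertices $r,u_1,u_2,y,y',v$. Join each $u_i$ to $r$, $y$ and $y'$ by edges with coefficient $0$, and join $v$ to $y$ and $y'$ by edges with coefficient $1$. Give $u_1,u_2,v$ the demands $\lfloor k/2\rfloor$, $\lceil k/2\rceil$ and $D-k$. Routing $v$ along $r\,u_1\,y\,v$ and each $u_i$ along $r\,u_{3-i}\,y\,v\,y'\,u_i$ costs $g(D)+g(k)$.

In a tree routing, the path to $v$ begins with an edge $ru_i$, and the demand of $u_i$ uses that edge only. So the last edge of the path to $v$ carries a flow $x$ with $D-k\le x\le D-\lfloor k/2\rfloor$. By concavity, this edge costs
$$g(x)\ge\frac{D-x}{k}\,g(D-k)\ge\frac{g(D-k)}3 .$$
Thus $\Gamma(g)\ge\sigma_k/3$.

It remains to consider $k\in\{0,1,D\}$. We have $\sigma_0=1$ and $\sigma_D=0$, and $\sigma_1\le1$ if $D\le2$. If $D\ge3$, then $g(D-1)\le2g(D-2)$ and $g(2)\le2g(1)$, so $\sigma_1\le4\sigma_2$. In all cases $\Gamma(g)\ge\sigma/12$. $\square$
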